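\documentclass{amsart}
\usepackage{amsmath,amssymb}

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title[Robot's finger and form closure of a circle]{Robot's finger and form closure of a circle: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Lai and Loreti that determines when their self-similar robot finger, in a prescribed configuration with sufficiently many phalanxes, can constrain the translations of a circle by three contacts. We also reprove their theorem on the equilibrium of this circle and, for the rotation angle $2\pi/3$, their theorem on self-intersections.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this note is to simplify the analysis of the robot hand of Lai and Loreti \cite{LL14}. A finger of this hand is a planar chain. Its $j$-th phalanx has length $0$ or $\rho^{-j}$, where $\rho>1$, and at each junction the chain turns by $0$ or by a fixed angle $\omega\in(0,\pi)$.

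Our main subject is their form closure theorem. Put $m=\lceil\pi/\omega\rceil$ and fold the finger into a hook with three straight parts: the first phalanx, the $m$-th phalanx, and a tail formed by all the later ones. The theorem says that, with sufficiently many phalanxes in the tail, the hook is tangent to some circle at three points and leaves it at most one direction of translation if and only if
$$\rho<2+\tan((m-1)\omega/2)\cot(\omega/2).$$
If in addition $m\omega\neq\pi$, no direction is left.

We prove this by looking at the two corners of the hook separately. Each corner imposes one linear equation on the centre of the circle and confines its direction of motion to one interval. The two equations give the threshold for $\rho$. The two intervals are $[0,\varphi]$ and $[\omega,\pi]$ with $\varphi\leq\omega$, and this gives form closure.

\subsection{Previous work and motivations}

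The three theorems proved here are Theorems 7, 9 and 11 of \cite{LL14}; all our references to that paper follow its arXiv version. We know of no proofs other than the original ones. Related models are studied in \cite{LL12} and \cite{LLfoot}.

The original proof of the form closure theorem (Theorem 9) distinguishes two cases. It inscribes a circle in a triangle if $m\omega\neq\pi$ and in a rhombus if $m\omega=\pi$, reads the closure properties from these constructions, and then locates the contact points by means of congruent right triangles. Our argument has no case distinction and no auxiliary polygon. One pair of linear equations gives the circle, its contact points and its uniqueness. Uniqueness is needed for the ``only if'' part and is left implicit in \cite{LL14}. The last step, which compares a tangent length with a geometric series, is the same as in \cite{LL14}.

The ingredients are classical. Lemma \ref{corner} is the usual computation of the power of a point with respect to a circle. Finding the possible translations by intersecting half-planes goes back to Reuleaux \cite{Reu76}. For closure properties in general and their relation with equilibrium, see \cite{Bic95} and \cite{MSS87}.

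The original proof of the theorem on self-intersections (Theorem 7) relies on an iterated function system and on the convex hull of its attractor, both taken from earlier work of the same authors. The convex hull is used there to control the real and imaginary parts of reachable points. We control the imaginary part directly, by the familiar fact that in a base $\rho\geq2$ the first nonzero digit decides the sign of a finite expansion with digits $0,\pm1$.

\subsection{Organization of the paper}

Section \ref{smodel} fixes the notation. Section \ref{sself} deals with self-intersections, and Section \ref{sform} with form closure and equilibrium. These two sections are independent of each other, and neither uses any result from the papers cited above.

\section{The model}\label{smodel}

All three theorems concern a single finger, whose plane we identify with $\CC$. Fix $\rho>1$ and $\omega\in(0,\pi)$. Given extension controls $u_1,\dots,u_J\in\{0,1\}$ and rotation controls $v_1,\dots,v_J\in\{0,1\}$, the \emph{junctions} are
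$$x_0=0,\qquad x_j=x_{j-1}+\frac{u_j}{\rho^j}\,e^{-i\omega(v_1+\dots+v_j)}\quad(1\leq j\leq J).$$
The $j$-th \emph{phalanx} is the segment $[x_{j-1},x_j]$, and it is \emph{extended} if $u_j=1$. A \emph{configuration} is the finite polygonal path $x_0,x_1,\dots,x_J$. It is \emph{self-intersecting} if its parametrization by arc length is not injective.

\section{Self-intersecting configurations: the case $\omega=2\pi/3$}\label{sself}

\begin{Theorem}\label{thself}
Let $\omega=2\pi/3$. If $\rho\geq2$, no configuration is self-intersecting. If $1<\rho<2$, some configuration is.
\end{Theorem}

\begin{proof}
Let $\rho\geq2$ and fix an extended phalanx. After a rigid motion, it runs along the negative real axis and ends at $0$. It suffices to show that the path never returns to $(-\infty,0]$ afterwards.

Every later extended phalanx has direction $1$ or $e^{\pm2\pi i/3}$. As long as the direction is $1$, the path advances along the positive real axis. Suppose that the $k$-th phalanx is the first of them with another direction. Along it the path leaves the real axis, and every point $z$ of the path beyond this phalanx satisfies
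$$|\Im z|\geq\frac{\sqrt3}{2}\Big(\rho^{-k}-\sum_{j=k+1}^J\rho^{-j}\Big)>0,$$
because $\rho\geq2$ and the sum is finite.

For $\rho<2$ we use the example of \cite{LL14}: all $u_j$ equal $1$, and $v_j=1$ only for $j=2,3$. Put $\zeta=e^{-2\pi i/3}$. From $x_2=\rho^{-1}+\rho^{-2}\zeta$ the path runs in the direction $\zeta^2$ for a length $\sum_{j=3}^J\rho^{-j}$, which exceeds $\rho^{-2}$ when $J$ is large. It then passes through $\rho^{-1}+\rho^{-2}(\zeta+\zeta^2)=\rho^{-1}-\rho^{-2}$, a point of the first phalanx.
\end{proof}

\section{Form closure properties}\label{sform}

A \emph{contact point} of a configuration with a circle $\mathcal O$ is a point of an extended phalanx at which the line of that phalanx is tangent to $\mathcal O$. Let $\mathbf n_j$ be the inward unit normals of $\mathcal O$ at the contact points. A translation velocity $\mathbf l$ satisfies the \emph{contact constraints} if $\mathbf n_j\cdot\mathbf l\geq0$ for every $j$. The closure conditions of \cite{LL14} are:
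\begin{itemize}
\item[(C)] at most one unit vector satisfies the contact constraints;
\item[(SC)] no unit vector satisfies the contact constraints.
\end{itemize}
Using outward normals would replace $\mathbf l$ by $-\mathbf l$ and would change neither condition. Both conditions are invariant under similarities of the plane.

Let $m=\lceil\pi/\omega\rceil\geq2$, which is the integer $J_\omega$ of \cite{LL14}, and set
$$\varphi=\pi-(m-1)\omega,\qquad T=\tan\frac{(m-1)\omega}{2}\,\cot\frac\omega2=\cot\frac\varphi2\,\cot\frac\omega2.$$
Since $(m-1)\omega<\pi\leq m\omega$, we have
\begin{equation}\label{angles}
0<\varphi\leq\omega<\pi,\qquad\text{and}\qquad\varphi=\omega\iff m\omega=\pi.
\end{equation}
For $J>m$, let $\Gamma_J$ be the configuration with controls
$$u_j=\begin{cases}1&\text{if $j=1$ or $m\leq j\leq J$,}\\0&\text{otherwise,}\end{cases}
\qquad
v_j=\begin{cases}1&\text{if $j\leq m+1$,}\\0&\text{otherwise.}\end{cases}$$
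These are the configurations used in the proof of \cite[Theorem 9]{LL14}; see Remark \ref{reading} for the controls as printed there.

We first describe a single corner.

\begin{Lemma}\label{corner}
Let $\gamma\in(0,\pi)$, $s\geq0$ and $r\in\RR\setminus\{0\}$. The circle with centre $s+ir$ that touches the real axis at $s$ is tangent to the half-line $\{te^{i\gamma}\mid t\geq0\}$ if and only if
$$s=r\cot(\gamma/2).$$
In this case the point of tangency is $se^{i\gamma}$, and a unit vector satisfies the contact constraints at $s$ and $se^{i\gamma}$ if and only if its argument lies in $[0,\gamma]$.
\end{Lemma}

\begin{proof}
Tangency means that
$$|te^{i\gamma}-s-ir|^2-r^2=t^2-2(s\cos\gamma+r\sin\gamma)\,t+s^2$$
has a nonnegative double root, that is, that it equals $(t-s)^2$. This happens exactly when $s\cos\gamma+r\sin\gamma=s$, which is the stated equation, and then $s>0$.

Both tangent lines pass through $0$. Hence each constraint says that $\mathbf l$ lies in the closed half-plane bounded by the corresponding line and containing the circle. Since the circle passes through $s$ and $se^{i\gamma}$, these two half-planes intersect in the sector of arguments $[0,\gamma]$.
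\end{proof}

\begin{Theorem}\label{thform}
Let $\rho>1$ and $\omega\in(0,\pi)$. There exist $J>m$ and a circle having three contact points with $\Gamma_J$ if and only if
\begin{equation}\label{threshold}
\rho<2+\tan((m-1)\omega/2)\cot(\omega/2).
\end{equation}
For a given $J>m$, such a circle exists if and only if
\begin{equation}\label{finite}
L_J:=\sum_{k=1}^{J-m}\rho^{-k}\geq\frac1{1+T}.
\end{equation}
When it exists, the circle is unique and satisfies {\rm(C)}, and it satisfies {\rm(SC)} if and only if $m\omega\neq\pi$.
\end{Theorem}

\begin{proof}
The similarity $z\mapsto\overline{\rho^me^{im\omega}(z-x_1)}$ takes $\Gamma_J$ to the union of the three segments
$$[\rho^{m-1}e^{i\varphi},\,0],\qquad[0,\,1],\qquad[1,\,1+L_Je^{i\omega}].$$
They lie on distinct lines, so a circle has three contact points exactly when it has one on each segment.

A circle with a contact point $s\in[0,1]$ on the middle segment has centre $s+ir$ for some real $r\neq0$. Apply Lemma \ref{corner} at the corner $0$ with $\gamma=\varphi$, and at the corner $1$, after the reflection $z\mapsto1-\bar z$, with $\gamma=\pi-\omega$. The circle is tangent to the two half-lines that start at the corners and carry the outer segments if and only if
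$$s=r\cot(\varphi/2),\qquad 1-s=r\tan(\omega/2).$$
Both coefficients are positive, so this system has exactly one solution. It has $r>0$ and $s=T/(1+T)\in(0,1)$.

The outer points of tangency are $se^{i\varphi}$ and $1+(1-s)e^{i\omega}$. The former always belongs to the first segment, because $s<1<\rho^{m-1}$. The latter belongs to the last segment if and only if $1-s\leq L_J$, which is \eqref{finite}. Since $L_J$ increases strictly to $1/(\rho-1)$, this holds for some $J$ if and only if $\rho-1<1+T$, which is \eqref{threshold}.

By the same two applications of the lemma, a unit vector satisfies all the contact constraints if and only if its argument lies in
$$[0,\varphi]\cap[\omega,\pi].$$
By \eqref{angles}, this set is a single point if $m\omega=\pi$ and is empty otherwise.
\end{proof}

\begin{Example}\label{example}
For $\omega=\pi/2$ and for $\omega=2\pi/3$ we have $m=2$ and $T=1$, so \eqref{threshold} reads $\rho<3$. Only the second angle gives {\rm(SC)}. For either angle and $\rho=5/2$, condition \eqref{finite} fails for $J=3$ and holds for all $J\geq4$.
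\end{Example}

\begin{Remark}\label{reading}
Formula {\rm(11)} of \cite{LL14}, as printed, extends only the phalanxes $1$, $m$ and $m+1$. The proof given there extends the first phalanx and all those from the $m$-th to the $J$-th, with $J$ as large as needed, and this is the reading we have followed. The printed controls give the path $\Gamma_{m+1}$, for which \eqref{threshold} is not sufficient, as Example \ref{example} shows. Theorem \ref{thform} settles that case too: by \eqref{finite}, the exact condition is $\rho\leq1+T$.
\end{Remark}

\begin{Theorem}\label{theq}
Let $\mathcal O$ be a circle having three contact points with $\Gamma_J$. There exist $\alpha_1,\alpha_2,\alpha_3\in[0,1]$, not all zero, such that the squeezing forces $\alpha_j\mathbf n_j$ applied at these points have zero resultant and zero total moment.
\end{Theorem}

\begin{proof}
In the coordinates of the previous proof, the inward normals are
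$$\mathbf n_1=(\sin\varphi,-\cos\varphi),\qquad\mathbf n_2=(0,1),\qquad\mathbf n_3=(-\sin\omega,\cos\omega).$$
Therefore
$$\sin\omega\;\mathbf n_1+\sin(\omega-\varphi)\,\mathbf n_2+\sin\varphi\;\mathbf n_3=0.$$
By \eqref{angles}, the three coefficients lie in $[0,1]$, and the first and the last are positive. Each force acts along a line through the centre of $\mathcal O$, so it has no moment about the centre.
\end{proof}

\section{Conclusions}

We derived the form closure theorem of Lai and Loreti, for every $\omega\in(0,\pi)$, by applying one elementary lemma at the two corners of $\Gamma_J$. The same argument shows that the circle is unique and tells how many phalanxes are needed to hold it. As in \cite{LL14}, the closure conditions concern planar translations only. For $\omega=2\pi/3$, the absence of self-intersections when $\rho\geq2$ comes down to the fact that an extended phalanx is longer than all the later ones together.

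\end{document}
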